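\documentclass[10pt,a4paper]{article}
\usepackage[body={15.4cm,23.6cm},top=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[colorlinks,linkcolor=magenta,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gx}{\mathbb{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Prophet Inequalities for Risk Sensitive Portfolio Optimization with Default Contagion and Regime-Switching}
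\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a risk sensitive investor gains by learning the whole path of the economic regime in advance. The setting is the credit market of Bo, Liao and Yu, with $N$ defaultable stocks, a nonexplosive regime chain with countably many states, and risk sensitivity $\theta>0$. Let $v$ and $\hat v$ be the optimal values, in excess of the money market, without and with this foresight. If no default lowers the default intensity of a surviving stock, we prove that
\[
\hat v\le v+N\log\Big(1+\frac{\theta v}{2N}\Big)
\]
for all coefficients, generators and horizons. Under the same assumption we find the largest possible $\hat v$ for a given $v$: exactly for one stock, up to $o(1)$ as $v\to\infty$ for each $N$, and to leading order as $N\to\infty$ with $v/N$ fixed. The bounds come from explicit strategies that track $N$ scalar variables, solve no dynamic programming equation, and depend on the generator only through tuning constants. The assumption on contagion cannot be removed. Without it, $\hat v/v$ can approach $1+\theta/2$ at arbitrarily large $v$, already for two stocks.
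\end{abstract}

\section{Introduction}

Regime-switching models describe an economy whose investment opportunities change at random times. Their use raises a basic question: what is a forecast of the regime worth? In the classical default-free model it is worth nothing to an investor with power utility. B\"auerle and Rieder~\cite{BR} show that the optimal portfolio is Merton's portfolio for the current regime, and this portfolio stays optimal if all future regimes are announced. The logarithmic investor is myopic as well; see Choulli and Yin~\cite{CY} for a general treatment with regime switching.

Default risk changes the answer. A default removes a stock from the market and, in contagion models such as that of Jarrow and Yu~\cite{JY}, makes the survivors riskier. A risk sensitive investor wants to insure against this loss of opportunities, and the right amount of insurance depends on the regimes still to come. Bo, Liao and Yu~\cite{BLY} solve this problem for $N$ stocks and countably many regimes. Their value function satisfies a system of dynamic programming equations (DPEs) indexed by the regime and by the $2^N$ default states. Later work treats a hidden regime (Bo, Liao and Yu~\cite{BLY2}) and consumption (Sun, Wang and Yan~\cite{SWY}). In all these papers the optimal hedge is computed from the generator of the regime chain.

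The value of advance information has its own literature, starting from Pikovsky and Karatzas~\cite{PK}. Amendinger, Imkeller and Schweizer~\cite{AIS} express the logarithmic gain of an insider through entropy, and Amendinger, Becherer and Schweizer~\cite{ABS} study its monetary value for other utilities. Acciaio, Backhoff-Veraguas and Zalashko~\cite{ABZ} bound such gains by causal transport costs, and Pohlschmidt and Zhu~\cite{PZ} evaluate information about an unknown drift. These results depend on the law of the signal. Our signal is an entire regime path, whose entropy has no bound over the class of models. We therefore look for an inequality valid in every model, in the manner of the prophet inequalities surveyed by Hill and Kertz~\cite{HK}. It would also bound the gap in the perfect information relaxation of Brown, Smith and Sun~\cite{BSS}. To our knowledge, this question has not been studied for markets with default.

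Let $v$ be the optimal value in excess of the money market. Let $\hat v$ be the same quantity for a \emph{prophet}, who sees the regime path at time zero but does not foresee defaults or Brownian shocks. A duality estimate of H\"older type gives the benchmark $\hat v\le(1+\theta/2)v$. We show that under monotone contagion, meaning that defaults never lower the intensities of survivors, the gain is only logarithmic:
\begin{equation}\label{eq:headline}
0\le\hat v-v\le N\log\Big(1+\frac{\theta v}{2N}\Big).
\end{equation}
No uniform bound on the coefficients is needed. This is a consequence of two finer inequalities (Theorem~\ref{thm:upper}). One of them is exact for $N=1$, and the other is asymptotically exact for large portfolios (Theorem~\ref{thm:sharp}). For each fixed $N$, the largest gain under monotone contagion is
\[
N\log\frac{\theta v}{2}-\log N!-N\Big(1+\frac2\theta\Big)\log\Big(1+\frac\theta2\Big)+o(1),\qquad v\to\infty .
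\]
Markets without any contagion already approach these limits. The picture is different if a default can help a survivor, the competition effect documented by Jorion and Zhang~\cite{JZ}. Then two stocks suffice to make the linear benchmark sharp at arbitrarily large $v$ (Theorem~\ref{thm:general}).

The upper bounds are constructive. We attach to each stock a clock that runs at a risk-adjusted default intensity, and we choose the default hedge as a function of these clocks. The resulting strategy satisfies a guarantee along every regime path. Spreading a bet over unknown scales in this way is familiar from universal portfolios (Cover~\cite{Cover}) and one-way trading (El-Yaniv et al.~\cite{EFKT}). The main difficulty is that the clocks run simultaneously, at speeds which depend on earlier defaults. We resolve it by a Bellman function built from the prophet's solution one stock at a time. This gives a dynamic counterpart of the reversed H\"older inequality for decreasing functions; see Maligranda~\cite{Mal} and Barza, Pe\v{c}ari\'c and Persson~\cite{BPP} for the static versions. The right side of \eqref{eq:headline} has the form of the capacity of $N$ channels with additive exponential noise. Our extremal law for large $N$, an atom plus an exponential, is of the type found for that channel by Verd\'u~\cite{Verdu}.

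Section~\ref{sec:model} recalls the market. Section~\ref{sec:problem} sets up the two optimization problems and solves the prophet's. Section~\ref{sec:main} proves the inequalities and their sharpness. Two auxiliary lemmas are in Appendix~\ref{app}.

\section{The Model}\label{sec:model}

We work in the market of~\cite{BLY}, with $N\ge1$ stocks and horizon $T>0$.

\subsection{Regime-Switching Process and Defaults}

The regime $Y$ is a right-continuous Markov chain on a finite or countable set, with generator $Q$ and a fixed initial state. We assume that it is nonexplosive. By a \emph{regime path} we mean a path with finitely many jumps in $[0,T]$.

A default state is the set $z\subset\{1,\dots,N\}$ of defaulted stocks, and $\cS$ is the collection of all such sets. We write $z^j:=z\cup\{j\}$, so that $z^j=z$ when $j\in z$. Given $Y$, the default process $Z$ is the Markov chain on $\cS$ that starts at $\emptyset$ and jumps from $z$ to $z^j$, $j\notin z$, at rate $\lambda_j(Y(t),z)>0$. Put
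\[
Z_j(t):=\one_{\{j\in Z(t)\}},\qquad M_j(t):=Z_j(t)-\int_0^t(1-Z_j(s))\lambda_j(Y(s),Z(s))\,ds .
\]
Contagion is called \emph{monotone} if the following holds.
\begin{itemize}
\item[(M)] $\lambda_j(i,z)\le\lambda_j(i,z')$ for every regime $i$, all $z\subset z'$ and all $j\notin z'$.
\end{itemize}
This covers linear contagion with nonnegative coefficients, as well as intensities that do not depend on $z$. It is automatic for $N=1$.

\subsection{Price Processes}

Let $W$ be a $d$-dimensional Brownian motion independent of $(Y,Z)$. The money market account is $B(t)=\exp(\int_0^t r(Y(s))ds)$, where $r\ge0$. Stock prices satisfy
\[
d\tilde P(t)={\rm diag}(\tilde P(t-))\big[\mu(Y(t))dt+\sigma(Y(t))dW(t)-dM(t)\big],
\]
where each $\sigma(i)\sigma(i)^\top$ is positive definite. As in~\cite{BLY}, the coefficients $r,\mu,\sigma$ depend on the regime only. We set $b_j(i):=\mu_j(i)-r(i)$.

The investor has the augmented filtration $\Gx$ generated by $(Y,Z,W)$. The prophet has its initial enlargement $\hat\Gx$ by $\sigma(Y(s);\,s\le T)$.

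\section{Dynamic Optimization Problems}\label{sec:problem}

Throughout, $\theta>0$ is the risk sensitivity parameter, and
\[
\gamma:=\theta/2,\qquad p:=1+\gamma .
\]

\subsection{Formulation with and without Foresight}

Let $U_z:=\{\pi\in(-\infty,1)^N;\ \pi_j=0\text{ for }j\in z\}$.

\begin{definition}
The class $\hat\cU$ consists of the $\hat\Gx$-predictable processes $\pi$ with $\pi(t)\in U_{Z(t-)}$ whose values lie in $[-C,1-1/C]^N$ for some finite $\sigma(Y)$-measurable $C\ge1$. The class $\cU$ consists of the $\Gx$-predictable members of $\hat\cU$.
\end{definition}

The discounted wealth $X=X^\pi$ solves
\[
dX(t)=X(t-)\pi(t)^\top\big[b(Y(t))dt+\sigma(Y(t))dW(t)-dM(t)\big],\qquad X(0)=1,
\]
and the risk sensitive criterion is $\mathcal J(\pi):=-\gamma^{-1}\log\Ex[(B(T)X^\pi(T))^{-\gamma}]$. We compare
\[
v:=\sup_{\pi\in\cU}\mathcal J(\pi)-\mathcal J(0),\qquad \hat v:=\sup_{\pi\in\hat\cU}\mathcal J(\pi)-\mathcal J(0).
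\]
Clearly $0\le v\le\hat v$. The prophet's advantage is worth a factor $e^{\hat v-v}$ in initial wealth.

Let $\ell^\pi:=\Ex[X^\pi(T)^{-\gamma}\,|\,Y]$ and $\Ex^0[\,\cdot\,]:=\Ex[B(T)^{-\gamma}\,\cdot\,]/\Ex[B(T)^{-\gamma}]$. Then
\begin{equation}\label{eq:values}
e^{-\gamma v}=\inf_{\pi\in\cU}\Ex^0[\ell^\pi],\qquad e^{-\gamma\hat v}=\inf_{\pi\in\hat\cU}\Ex^0[\ell^\pi].
\end{equation}

Conditionally on $Y$, the coefficients and the strategy are bounded, so $\sup_tX(t)^{-\gamma}$ has all moments. Suppose that $\xi$ is a bounded process which is absolutely continuous between defaults and jumps to a predictable value $\xi^j$ when stock $j$ defaults. By It\^o's formula, the drift of $X^{-\gamma}\xi$, given $Y$, is $X^{-\gamma}$ times
\begin{equation}\label{eq:ito}
\dot\xi+\Big[\frac{\gamma p}{2}\|\sigma^\top\pi\|^2-\gamma\pi^\top b-\sum_{j\notin Z}\lambda_j(1+\gamma\pi_j)\Big]\xi+\sum_{j\notin Z}\lambda_j(1-\pi_j)^{-\gamma}\xi^j .
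\end{equation}

\subsection{Dynamic Programming Equations along a Regime Path}

For $\pi\in U_z$ and a vector $\eta=(\eta_j)_{j\notin z}$ with positive entries, define
\[
G(\pi;i,z,\eta):=\frac{\gamma p}{2}\|\sigma(i)^\top\pi\|^2-\gamma\pi^\top b(i)+\sum_{j\notin z}\lambda_j(i,z)\big[\eta_j^p(1-\pi_j)^{-\gamma}-1-\gamma\pi_j\big].
\]
This function has a positive definite Hessian in $(\pi_j)_{j\notin z}$. It tends to infinity as $\|\pi\|\to\infty$ or $\pi_j\uparrow1$. Hence it has a unique minimizer $\Pi(i,z,\eta)$, which is smooth in $\eta$ by the implicit function theorem. Put $H(i,z,\eta):=p^{-1}\min_\pi G$. For a regime path $y$, consider the system
\begin{equation}\label{eq:ode}
\partial_t\Psi(t,z)+\Psi(t,z)\,H\big(y(t),z,\hat\eta(t,z)\big)=0,\qquad \hat\eta_j(t,z):=\frac{\Psi(t,z^j)}{\Psi(t,z)} .
\end{equation}
Time derivatives are always taken away from the jump times of $y$.

\begin{lemma}\label{lem:prophet}
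For every $\psi\in(0,\infty)^{\cS}$, system \eqref{eq:ode} has a unique positive continuous solution with $\Psi(T,\cdot)=\psi$, and $\Psi\le\max\psi$. Given $Y=y$, the process $X^\pi(t)^{-\gamma}\Psi(t,Z(t))^p$ is a submartingale for every $\pi\in\hat\cU$. It is a martingale for $\pi(t)=\Pi(y(t-),Z(t-),\hat\eta(t,Z(t-)))$.
\end{lemma}

\begin{proof}
The vector field is locally Lipschitz on $(0,\infty)^{\cS}$. Dropping the terms containing $\eta$ gives $H\ge-C$ along $y$, for a constant $C\ge 0$. Thus $\Psi\ge e^{-CT}\min\psi$. Taking $\pi=0$ gives
\[
-\partial_t\Psi(t,z)^p\le\sum_{j\notin z}\lambda_j\big(\Psi(t,z^j)^p-\Psi(t,z)^p\big),
\]
so $\Psi\le\max\psi$. The solution is therefore global. By \eqref{eq:ito}, the drift of $X^{-\gamma}\Psi^p$ is $X^{-\gamma}\Psi^p(G-pH)\ge0$, with equality at the minimizer.
\end{proof}

Unless stated otherwise we take $\psi=\one$. Writing $\Phi:=\Psi(0,\emptyset)^p\in(0,1]$, a function of the regime path, we obtain
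\begin{equation}\label{eq:prophet}
e^{-\gamma\hat v}=\Ex^0[\Phi].
\end{equation}
In particular $\hat v<\infty$.

\begin{remark}
Under the boundedness and ellipticity condition (C.1) of~\cite{BLY}, the number $\mathcal J(0)+v$ is the value obtained there with feedback strategies. Indeed, their optimal feedback is bounded and stays away from $1$, so it belongs to $\cU$. Conversely, let $\varphi^*\le1$ be their solution of the DPEs, and let $\pi\in\cU$ satisfy $\mathcal J(\pi)>-\infty$. Then $\varphi^*(t,Y,Z)(BX)^{-\gamma}$ is a local submartingale. Under (C.1), $\Psi$ is bounded below uniformly in $y$ and $B$ is bounded. By Lemma~\ref{lem:prophet}, the local submartingale is dominated by a multiple of $\Ex[(B(T)X(T))^{-\gamma}|\mathcal G_t]$, so it is a true one. Hence $\pi$ does not improve on their value. We do not assume (C.1) below.
\end{remark}

We next linearize $H$. Given $(i,z,\eta)$, let $\pi=\Pi(i,z,\eta)$ and define
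\begin{equation}\label{eq:ak}
a_j:=\lambda_j(i,z)\eta_j^\gamma(1-\pi_j)^{-\gamma}\quad(j\notin z),\qquad \kappa:=\sum_{j\notin z}a_j(\eta_j-1)-H(i,z,\eta).
\end{equation}
The point of the following lemma is that a linearization at $z$ remains valid after further defaults.

\begin{lemma}\label{lem:linear}
We have $\kappa\ge0$. Moreover,
\begin{equation}\label{eq:linear}
H(i,z',\eta')\ge-\kappa+\sum_{j\notin z'}a_j(\eta'_j-1)
\end{equation}
if $z'=z$ and $\eta'$ is arbitrary. Under {\rm(M)}, it also holds if $z'\supset z$ and all $\eta_j'\ge1$.
\end{lemma}

\begin{proof}
Write $\lambda_j=\lambda_j(i,z)$ and $\nu_j:=\lambda_j\eta_j^p(1-\pi_j)^{-p}$, so that $a_j=\lambda_j^{1/p}\nu_j^{\gamma/p}$. The first-order condition for $\pi$ is
\[
b_j+\lambda_j=p(\sigma\sigma^\top\pi)_j+\nu_j,\qquad j\notin z .
\]
Let $d_j:=\lambda_j(i,z')-\lambda_j$. For $\pi'\in U_{z'}$, substituting this condition gives
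\begin{align*}
G(\pi';i,z',\eta')={}&\frac{\gamma p}{2}\big(\|\sigma^\top(\pi'-\pi)\|^2-\|\sigma^\top\pi\|^2\big)\\
&+\sum_{j\notin z'}\big[\lambda_j(\eta_j')^p(1-\pi_j')^{-\gamma}+\gamma\nu_j(1-\pi_j')-\lambda_j-\gamma\nu_j\big]\\
&+\sum_{j\notin z'}d_j\big[(\eta_j')^p(1-\pi_j')^{-\gamma}-1-\gamma\pi_j'\big].
\end{align*}
The last sum vanishes if $z'=z$. In the other case it is nonnegative, because $(1-x)^{-\gamma}\ge1+\gamma x$. By the weighted arithmetic-geometric mean inequality,
\[
\lambda_j(\eta_j')^p(1-\pi_j')^{-\gamma}+\gamma\nu_j(1-\pi_j')\ge pa_j\eta_j',\qquad \kappa_j:=\frac{\lambda_j+\gamma\nu_j}{p}-a_j\ge0 .
\]
It follows that
\[
p^{-1}G(\pi';i,z',\eta')\ge-\frac\gamma2\|\sigma^\top\pi\|^2-\sum_{j\notin z'}\kappa_j+\sum_{j\notin z'}a_j(\eta_j'-1),
\]
with equality at $(\pi',z',\eta')=(\pi,z,\eta)$. The equality case shows that $\kappa=\frac\gamma2\|\sigma^\top\pi\|^2+\sum_{j\notin z}\kappa_j$. Both claims follow.
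\end{proof}

\begin{lemma}\label{lem:mono}
Assume {\rm(M)}. Then $\Psi(t,z)$ is nondecreasing in $z$. For any $(z,\eta)$, with $(a,\kappa)$ evaluated at $(y(t),z,\eta)$, we have
\begin{equation}\label{eq:dom}
\partial_t\Psi(t,z')+\sum_{j\notin z}a_j\big(\Psi(t,z'^j)-\Psi(t,z')\big)\le\kappa\Psi(t,z')\qquad\text{for all }z'\supset z .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ode} and Lemma~\ref{lem:linear}, inequality \eqref{eq:dom} holds at every $z'\supset z$ for which all $\hat\eta_j(t,z')\ge1$. It remains to prove $\hat\eta_k(t,z)\ge1$, which we do by downward induction on $|z|$.

Fix $k\notin z$ and take $\eta=\hat\eta(t,z)$. Then \eqref{eq:dom} holds at $z'=z^k$ by the induction hypothesis, and it holds with equality at $z'=z$. Set $\Delta(t,z'):=\Psi(t,z'^k)-\Psi(t,z')$. Subtracting, and using $\Delta(t,z^j)\ge0$ for $j\notin z$, we get
\[
\partial_t\Delta(t,z)\le\Big(\kappa+\sum_{j\notin z}a_j\Big)\Delta(t,z),\qquad \Delta(T,z)=0 .
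\]
Hence $\Delta(t,z)\ge0$ on $[0,T]$.
\end{proof}

\section{Main Results and Their Sharpness}\label{sec:main}

We define two continuous increasing bijections of $[0,\infty)$. With $E_N(s):=e^{-s}\sum_{k=0}^Ns^k/k!$, the first is given by
\begin{equation}\label{eq:FN}
F_N\Big(-\frac p\gamma\log E_N(s)\Big):=-\frac1\gamma\log E_N(ps),\qquad s\ge0 .
\end{equation}
The second is given by $F_*(w_\alpha):=\hat w_\alpha$ for $\alpha\ge1$, where
\begin{equation}\label{eq:Fstar}
w_\alpha:=\frac1\gamma\Big(\alpha-1+\log\alpha-p\log\frac{\alpha+\gamma}{p}\Big),\qquad \hat w_\alpha:=\frac{(\alpha-1)(\alpha+\gamma)}{\gamma\alpha}.
\end{equation}
Here $w_1=\hat w_1=0$, and
\begin{equation}\label{eq:deriv}
\frac{dw_\alpha}{d\alpha}=\frac{\alpha^2+\gamma}{\gamma\alpha(\alpha+\gamma)}\in\Big(0,\frac1\gamma\Big],\qquad F_*'(w_\alpha)=1+\frac\gamma\alpha .
\end{equation}

\subsection{Upper Bounds under Monotone Contagion}

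\begin{theorem}\label{thm:upper}
Every market of Section~\ref{sec:model} that satisfies {\rm(M)} obeys
\[
\hat v\le\min\big\{F_N(v),\,NF_*(v/N)\big\}\le v+N\log\Big(1+\frac{\gamma v}{N}\Big).
\]
Moreover, for each $s\ge0$ there is a strategy $\pi^s\in\cU$, defined without reference to $Q$ or $T$, such that almost surely
\begin{equation}\label{eq:pathwise}
\ell^{\pi^s}\le E_N(s)^p+E_N(s)^\gamma e^{\gamma s}p^{-N}\big(\Phi-E_N(ps)\big).
\end{equation}
\end{theorem}

An idealized example motivates the strategy. Take one stock with zero excess return and negligible volatility, so that a short position is a fair bet on default. Suppose that a very profitable regime arrives when the cumulative default probability reaches $\rho$. The investor fares badly only if default comes first. The prophet stakes her wealth on this event and obtains $\Phi=\rho^p$. An investor who does not know $\rho$ must spread her stake over all its possible scales. We now set up such a bet in the general market, and prove the theorem after two lemmas and a proposition.

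For a continuous function $g$ on $[0,1]^N$, let
\[
\bar g(z,u):=\int_{[0,1]^N}g\Big(\big(u_j+\one_{\{j\notin z\}}(1-u_j)x_j\big)_{j=1}^N\Big)\,dx .
\]
Thus the coordinates of defaulted stocks are frozen, and each other coordinate is averaged over $[u_j,1]$. In particular $\bar g(\emptyset,0)=\int g$. On $[0,1)^N$, the function $\bar g(z,\cdot)$ is continuously differentiable in $(u_j)_{j\notin z}$. For $j\notin z$, define
\[
\cL_j\chi(z,u):=(1-u_j)\partial_{u_j}\chi(z,u)+\chi(z^j,u)-\chi(z,u).
\]
The product $(1-u_j)\bar g(z,u)$ is the integral of $\bar g(z^j,\cdot)$ over $[u_j,1]$ in the $j$-th variable. Differentiating gives
\begin{equation}\label{eq:harmonic}
\cL_j\bar g=0 .
\end{equation}

\begin{definition}\label{def:clock}
Let $f:[0,1]^N\to(0,\infty)$ be Lipschitz, and put $\eta_j(z,u):=\bar f(z^j,u)/\bar f(z,u)$. The \emph{clocks} $u(t)$ start at $0$. The clock $u_j$ stops when stock $j$ defaults, and before that it solves
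\[
\dot u_j=(1-u_j)\,a_j\big(Y(t),Z(t),\eta(Z(t),u(t))\big),
\]
with $a_j$ as in \eqref{eq:ak}. The associated strategy is
\[
\pi^f(t):=\Pi\big(Y(t-),Z(t-),\eta(Z(t-),u(t))\big).
\]
\end{definition}

The ratios $\eta_j$ are Lipschitz in $u$ and lie in a compact subset of $(0,\infty)$. Each path of $Y$ visits finitely many regimes. Hence the clocks are well defined and remain in $[0,1)^N$, and $\pi^f\in\cU$.

\begin{lemma}\label{lem:verify}
Fix a regime path $y$. Let $\chi(t,z,u)\ge0$ be continuous on $[0,T]\times\cS\times[0,1)^N$, and continuously differentiable in $(t,(u_j)_{j\notin z})$ away from the jump times of $y$. Suppose that
\begin{equation}\label{eq:super}
\partial_t\chi+\sum_{j\notin z}a_j\cL_j\chi\le p\kappa\chi,\qquad \chi(T,z,u)\ge\bar f(z,u)^{-\gamma},
\end{equation}
where $(a,\kappa)$ is evaluated at $(y(t),z,\eta(z,u))$. Then $\ell^{\pi^f}\le(\int f)^\gamma\chi(0,\emptyset,0)$ along $y$.
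\end{lemma}

\begin{proof}
Apply \eqref{eq:ito} with $\pi=\pi^f$ and $\xi=\bar f^\gamma\chi$, evaluated at $(t,Z(t),u(t))$. By \eqref{eq:ak}, the square bracket in \eqref{eq:ito} equals
\[
pH-\sum_ja_j\eta_j=-p\kappa+\sum_ja_j\big(\gamma(\eta_j-1)-1\big).
\]
By \eqref{eq:harmonic}, between defaults we have $\frac{d}{dt}\log\bar f=-\sum_ja_j(\eta_j-1)$. Also,
\[
\lambda_j(1-\pi_j)^{-\gamma}\bar f(z^j,u)^\gamma=a_j\bar f(z,u)^\gamma .
\]
The drift of $X^{-\gamma}\xi$ is therefore $X^{-\gamma}\bar f^\gamma(\partial_t\chi+\sum_ja_j\cL_j\chi-p\kappa\chi)\le0$. So $X^{-\gamma}\xi$ is a supermartingale. Since $\xi(T)\ge1$, the claim follows.
\end{proof}

The next lemma converts the prophet's solution into a Bellman function for the clocks. For $q>1$ and $u\in[0,1)$, put
\begin{equation}\label{eq:S}
S_u(x_0,x_1):=\left(\frac{((1-u)x_0+ux_1)^q-(ux_1)^q}{1-u^q}\right)^{1/q},\qquad h(u):=\frac{qu^{q-1}(1-u)}{1-u^q}.
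\end{equation}
The properties of $S_u$ that we use are collected in Lemma~\ref{lem:S}.

\begin{lemma}\label{lem:bellman}
Assume {\rm(M)} and fix a regime path $y$. Define $\Psi_0(t,z,u):=\Psi(t,z)$ and
\[
\Psi_k(t,z,u):=S_{u_k}\big(\Psi_{k-1}(t,z,u),\Psi_{k-1}(t,z^k,u)\big),\qquad k=1,\dots,N .
\]
Then $\Lambda:=\Psi_N^q$ satisfies $\Lambda(T,\cdot,\cdot)=1$ and $\Lambda(0,\emptyset,0)=\Phi^{q/p}$. For any $(z,\eta)$, with $(a,\kappa)$ evaluated at $(y(t),z,\eta)$, it satisfies at $(t,z,u)$ the inequality
\begin{equation}\label{eq:Lambda}
\partial_t\Lambda+\sum_{j\notin z}a_j\Big[(1-u_j)\partial_{u_j}\Lambda+h(u_j)\big(\Lambda(t,z^j,u)-\Lambda\big)\Big]\le q\kappa\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
The boundary values follow from $S_u(1,1)=1$ and $S_0(x_0,x_1)=x_0$. Fix $t$, $z$ and $\eta$. Abbreviate $\Psi_k=\Psi_k(t,z',u)$ and $\Psi_k^j=\Psi_k(t,z'^j,u)$. We prove by induction on $k$ that, for all $z'\supset z$,
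\begin{equation}\label{eq:induct}
\begin{split}
\partial_t\Psi_k&+\sum_{j\notin z,\ j\le k}a_j\Big[(1-u_j)\partial_{u_j}\Psi_k+\frac{h(u_j)}{q}\big(\Psi_k^{1-q}(\Psi_k^j)^q-\Psi_k\big)\Big]\\
&+\sum_{j\notin z,\ j>k}a_j(\Psi_k^j-\Psi_k)\le\kappa\Psi_k .
\end{split}
\end{equation}
For $k=0$ this is \eqref{eq:dom}.

For the induction step, write $S=S_{u_k}$ and
\[
x=(x_0,x_1):=\big(\Psi_{k-1}(t,z',u),\Psi_{k-1}(t,z'^k,u)\big).
\]
Let $x^j$ be the same pair with $z'^j$ in place of $z'$. Then $\Psi_k=S(x)$ and $\Psi_k^j=S(x^j)$. Take the inequalities of level $k-1$ at $z'$ and at $z'^k$, multiply them by $\partial_0S(x)\ge0$ and $\partial_1S(x)\ge0$ respectively, and add.

By the chain rule, the derivatives in $t$ and in $u_j$, $j<k$, become those of $\Psi_k$. By homogeneity, the right side becomes $\kappa\Psi_k$. We treat the remaining terms in three cases.
\begin{itemize}
\item For $j>k$, inequality \eqref{eq:tangent} gives $\nabla S(x)\cdot(x^j-x)\ge\Psi_k^j-\Psi_k$.
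\item For $j<k$, inequality \eqref{eq:power} gives
\[
\sum_{l=0,1}\partial_lS(x)\big(x_l^{1-q}(x_l^j)^q-x_l\big)\ge\Psi_k^{1-q}(\Psi_k^j)^q-\Psi_k .
\]
\item For $j=k$, we have $x^k=(x_1,x_1)$ and $\Psi_k^k=x_1$. The coefficient of $a_k$ is $\partial_0S(x)(x_1-x_0)$. Since $\Psi_{k-1}$ does not depend on $u_k$, identity \eqref{eq:identity} shows that this equals the square bracket in \eqref{eq:induct} for $j=k$.
\end{itemize}
This proves \eqref{eq:induct}. Now take $k=N$ and $z'=z$, and multiply by $q\Psi_N^{q-1}$.
\end{proof}

\begin{proposition}\label{prop:master}
Assume {\rm(M)}. Let $q\in(1,p]$ and $D(u):=\prod_ju_j^{q-1}$. Let $f$ be as in Definition~\ref{def:clock}, and suppose that $f^{-\gamma}\le g+cD$ for a continuous $g\ge0$ and a constant $c\ge0$. Then almost surely
\[
\ell^{\pi^f}\le\Big(\int f\Big)^\gamma\Big(\int g+c\,q^{-N}\Phi^{q/p}\Big).
\]
\end{proposition}

\begin{proof}
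We have
\[
\bar D(z,u)=\prod_{j\in z}u_j^{q-1}\prod_{j\notin z}\frac{1-u_j^q}{q(1-u_j)},
\]
so $\bar D(z^j,u)=h(u_j)\bar D(z,u)$ for $j\notin z$. Together with \eqref{eq:harmonic}, this shows that $\cL_j(\bar D\Lambda)$ is $\bar D$ times the square bracket in \eqref{eq:Lambda}.

Set $\chi:=\bar g+c\bar D\Lambda$. Since $\kappa\ge0$ and $q\le p$,
\[
\partial_t\chi+\sum_{j\notin z}a_j\cL_j\chi\le q\kappa c\bar D\Lambda\le p\kappa\chi .
\]
At time $T$, Jensen's inequality gives $\chi=\bar g+c\bar D\ge\overline{f^{-\gamma}}\ge\bar f^{-\gamma}$. The result follows from Lemma~\ref{lem:verify} and $\bar D(\emptyset,0)=q^{-N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\pi^s:=\pi^f$ for $f(u)=e^{-s}/\max\{e^{-s},\prod_ju_j\}$. The hypothesis of Proposition~\ref{prop:master} holds with $q=p$, $c=e^{\gamma s}$ and $g=(1-cD)^+$. Under Lebesgue measure on the cube, $-\sum_j\log u_j$ has the Gamma law of shape $N$, whose tail is $E_{N-1}$. Hence
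\begin{align*}
\int f&=E_{N-1}(s)+e^{-s}\frac{s^N}{N!}=E_N(s),\\
\int g&=E_{N-1}(s)-e^{\gamma s}p^{-N}E_{N-1}(ps)=E_N(s)-e^{\gamma s}p^{-N}E_N(ps).
\end{align*}
This proves \eqref{eq:pathwise}. Choose $s$ so that $E_N(ps)=e^{-\gamma\hat v}$, and apply $\Ex^0$. By \eqref{eq:values} and \eqref{eq:prophet}, we get $e^{-\gamma v}\le E_N(s)^p$. This says that $\hat v\le F_N(v)$.

Next fix $\alpha>1$ and set
\begin{equation}\label{eq:param}
\beta:=\frac{\alpha-1}{\alpha+\gamma}\in(0,1),\qquad q:=1+\gamma\beta=\frac{p\alpha}{\alpha+\gamma}=\alpha(1-\beta).
\end{equation}
Take $f(u)=\max\{\varepsilon,\prod_ju_j\}^{-\beta}$, $g=\varepsilon^{q-1}$ and $c=1$. Then $\int f\le(1-\beta)^{-N}$. Apply Proposition~\ref{prop:master}, take $\Ex^0$, use Jensen's inequality, and let $\varepsilon\downarrow0$. We obtain
\[
e^{-\gamma v}\le(1-\beta)^{-\gamma N}q^{-N}e^{-\gamma\hat vq/p}.
\]
By \eqref{eq:Fstar} and \eqref{eq:param}, this is equivalent to $\hat v\le N\hat w_\alpha+\frac pq(v-Nw_\alpha)$. Choose $\alpha$ with $Nw_\alpha=v$, or let $\alpha\downarrow1$ if $v=0$. This gives $\hat v\le NF_*(v/N)$.

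Finally, \eqref{eq:deriv} implies $1+\gamma w_\alpha\le\alpha$. Thus $F_*'(w)\le1+\gamma/(1+\gamma w)$, and integration gives $F_*(w)\le w+\log(1+\gamma w)$.
\end{proof}

\begin{remark}
The proof shows that $\mathcal J(\pi^s)-\mathcal J(0)\ge F_N^{-1}(\hat v)$ for the stated choice of $s$. Under {\rm(M)}, the full generator and the solution of the DPEs are therefore worth at most $F_N(v)-v$, by the following comparison: $\pi^s$ falls short of $\hat v$, and hence of $v$, by at most $\hat v-F_N^{-1}(\hat v)$. The last quantity is at most $F_N(v)-v$ because $F_N(w)-w$ is nondecreasing. Indeed, differentiating \eqref{eq:FN} gives $F_N'=e^{-\gamma s}p^NE_N(s)/E_N(ps)\ge1$. The Markov property of $Y$ was not used in the proof of Theorem~\ref{thm:upper}.
\end{remark}

\subsection{Extremal Markets}

Fix $\theta$ and $T$. For $w>0$, let
\[
\cV_N(w):=\sup\{\hat v;\ \text{markets with $N$ stocks that satisfy (M) and have }v\le w\}.
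\]

\begin{theorem}\label{thm:sharp}
The following statements hold.
\begin{itemize}
\item[(i)] $\cV_1(w)=F_1(w)$ for every $w>0$.
\item[(ii)] For every $N\ge1$, as $w\to\infty$,
\[
\cV_N(w)=w+N\log(\gamma w)-\log N!-\frac{Np}{\gamma}\log p+o(1).
\]
\item[(iii)] For every $w>0$, $\lim_{N\to\infty}\cV_N(Nw)/N=F_*(w)$.
\end{itemize}
They remain true if the supremum is restricted to markets with finitely many regimes, $r=0$, diagonal volatility, and intensities that do not depend on the default state.
\end{theorem}

We build the markets from the following operators on $\psi\in[0,\infty)^{\cS}$:
\[
\cD_{j,c}\psi(z):=(1-c)\psi(z)+c\psi(z^j)\quad(0\le c\le1),\qquad \cK_j\psi(z):=\one_{\{j\in z\}}\psi(z).
\]
The first describes a period in which stock $j$ defaults with probability $c$ and fair bets on this event are available. It is the identity for $c=0$. The second describes a period in which trading stock $j$ is extremely profitable, provided that it is alive. For $N=2$ we also allow
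\[
\cK^*\psi(z):=\one_{\{z\ne\{1\}\}}\psi(z),
\]
where stock $2$ is profitable only if stock $1$ has defaulted.

A \emph{program} is a random sequence $(O_1,\dots,O_n)$ of such operators that takes finitely many values. We associate two numbers with it:
\begin{equation}\label{eq:program}
\hat\varphi:=\Ex\big[(O_1\cdots O_n\one)(\emptyset)^p\big],\qquad \varphi:=\psi_0(\emptyset)^p,
\end{equation}
where $\psi_n:=\one$ and
\begin{equation}\label{eq:recursion}
\psi_{k-1}(z):=\Ex\big[(O_k\psi_k)(z)^p\,\big|\,O_1,\dots,O_{k-1}\big]^{1/p}.
\end{equation}
By Lemma~\ref{lem:realize}, there is a sequence of markets along which $e^{-\gamma\hat v}\to\hat\varphi$ and $\liminf e^{-\gamma v}\ge\varphi$. If $\cK^*$ is not used, these markets belong to the restricted class in the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bounds follow from Theorem~\ref{thm:upper}. For (ii), insert $E_N(s)\sim e^{-s}s^N/N!$ in \eqref{eq:FN} and note that $\gamma w\sim ps$. We prove the lower bounds in three steps.

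\emph{Step 1: a family of programs.} Let $\zeta$ be a random vector in $\{0,\varepsilon,\dots,L\varepsilon\}^N$. The program treats the stocks $j=1,\dots,N$ in turn. For stock $j$, it runs through $k=L,L-1,\dots,0$ and applies two operators for each $k$. The first is $\cD_{j,c}$, with $c$ chosen to raise the cumulative default probability of $j$ to $e^{-k\varepsilon}$. The second is $\cK_j$ if $\zeta_j=k\varepsilon$, and the identity otherwise.

A default history has nonzero weight exactly when each stock $j$ defaults before $\cK_j$ is applied. Writing $|x|=\sum_jx_j$, we get
\[
\hat\varphi=\Ex[e^{-p|\zeta|}].
\]
To compute $\varphi$, let $\omega_j$ be the value of the recursion \eqref{eq:recursion} in the state $\{1,\dots,j\}$ once stock $j$ has been treated. The default of stock $j$ occurs at step $k$ with probability $\int_{k\varepsilon}^{(k+1)\varepsilon}e^{-t}dt$, where the upper limit is $\infty$ for $k=L$. It precedes $\cK_j$ exactly when $\zeta_j\le k\varepsilon$. After this default, only conditional $L^p$ norms are taken until the next stock is treated. Thus $\omega_N=1$, $\varphi=\omega_0^p$, and
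\begin{equation}\label{eq:omega}
\omega_{j-1}=\int_0^\infty e^{-t}\,\Ex\big[\omega_j^p\one_{\{\zeta_j\le t\}}\,\big|\,\zeta_1,\dots,\zeta_{j-1}\big]^{1/p}dt .
\end{equation}

\emph{Step 2: the law of $\zeta$.} Let $\beta\in(0,1]$ and $q=1+\gamma\beta$. Define a measure on $[0,\infty)$ by
\[
\fm(dx):=\delta_0(dx)+p\beta e^{p\beta x}dx,\qquad\text{so that}\quad \fm([0,t])=e^{p\beta t}.
\]
Let $\fm_\varepsilon$ be its image under rounding up to a multiple of $\varepsilon$. Then $\fm_\varepsilon([0,t])\le e^{p\beta t}$. For a slab $A=\{x\in[0,\infty)^N;\ s_1\le|x|\le s_2\}$ with $0\le s_1<s_2$, give $\zeta$ the normalized restriction of $\fm_\varepsilon^{\otimes N}$ to $A$.

Let $R_j$ be $\omega_j$ times the $1/p$-th power of the $\fm_\varepsilon^{\otimes(N-j)}$-measure of the section of $A$ over $(x_1,\dots,x_j)$, with $R_j=0$ on null sections. Then $R_N=\one_A$ and $\varphi=R_0^p/\fm_\varepsilon^{\otimes N}(A)$. By \eqref{eq:omega} and H\"older's inequality,
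\begin{align*}
R_{j-1}=\int_0^\infty e^{-t}\Big(\int_{[0,t]}R_j^p\,\fm_\varepsilon(dx_j)\Big)^{1/p}dt
&\ge\int_0^\infty e^{-qt}\int_{[0,t]}R_j\,\fm_\varepsilon(dx_j)\,dt\\
&=\frac1q\int R_je^{-qx_j}\,\fm_\varepsilon(dx_j).
\end{align*}
Put $I(c):=\int_Ae^{-c|x|}\,\fm^{\otimes N}(dx)$. The sets $\{|x|=s\}$ with $s>0$ are null for $\fm^{\otimes N}$. Iterating the inequality and letting $\varepsilon\downarrow0$ therefore gives
\[
\hat\varphi\to\frac{I(p)}{I(0)},\qquad \liminf\varphi\ge\frac{(q^{-N}I(q))^p}{I(0)} .
\]
By Lemma~\ref{lem:realize}, we conclude that $\cV_N(w)\ge\hat w_A$ for every $w>w_A$, where
\begin{equation}\label{eq:wA}
\gamma w_A:=\log I(0)-p\log\big(q^{-N}I(q)\big),\qquad \gamma\hat w_A:=\log I(0)-\log I(p).
\end{equation}

\emph{Step 3: the three cases.} For (i), take $\beta=1$ and $A=[0,s]$. Then $\hat\varphi\to(1+ps)e^{-ps}=E_1(ps)$. Here we evaluate \eqref{eq:omega} directly:
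\[
\omega_0\to\int_0^\infty e^{-t}e^{\min(t,s)-s}dt=(1+s)e^{-s}=E_1(s).
\]
Hence $\cV_1(w)\ge F_1(w')$ for all $w'\in(0,w)$, which proves (i).

For (ii), take $\beta=1$ and $A=\{|x|\le s\}$. Since $e^{-px}\fm(dx)=\delta_0(dx)+p\,dx$, we have
\[
I(p)=\sum_{k=0}^N\binom Nk\frac{(ps)^k}{k!}\sim\frac{(ps)^N}{N!},\qquad e^{ps}\le I(0)\le e^{ps}I(p).
\]
By \eqref{eq:wA}, $\gamma w_A=ps+O(\log s)$, and
\[
\hat w_A-w_A=\log I(p)-\frac{Np}{\gamma}\log p=N\log(\gamma w_A)-\log N!-\frac{Np}{\gamma}\log p+o(1).
\]
As $w_A$ is continuous in $s$, for large $w$ we can choose $s$ with $w_A=w-1/w$. This proves (ii).

For (iii), fix $\alpha>1$ with $w_\alpha<w$, and take $\beta,q$ from \eqref{eq:param}. Then
\[
\alpha^{-1}e^{-qx}\fm(dx)=\alpha^{-1}\big(\delta_0(dx)+p\beta e^{-(1-\beta)x}dx\big)
\]
is a probability measure with mean $\bar x=(\alpha-1)/q$ and finite variance. Let $A=\{x;\ \big||x|-N\bar x\big|\le N^{2/3}\}$. By Chebyshev's inequality, for each fixed $c$,
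\[
\log I(c)=N\log\alpha+(q-c)N\bar x+o(N).
\]
Substituting in \eqref{eq:wA} gives $w_A=Nw_\alpha+o(N)$ and $\hat w_A=N\hat w_\alpha+o(N)$. Hence $\liminf_N\cV_N(Nw)/N\ge F_*(w_\alpha)$. Letting $w_\alpha\uparrow w$ proves (iii).
\end{proof}

\begin{remark}
Theorem~\ref{thm:sharp} does not determine $\cV_N(w)$ when both $N\ge2$ and $w$ are fixed. We do not claim that either bound in Theorem~\ref{thm:upper} is exact there.
\end{remark}

\subsection{The Case of Non-Monotone Contagion}

Without (M), a linear bound remains. It is a standard kind of duality estimate, related to the distortion inequalities of Tehranchi~\cite{Teh}, and we prove it for comparison. The point of the next theorem is that the logarithmic improvement disappears altogether.

\begin{theorem}\label{thm:general}
Every market of Section~\ref{sec:model} satisfies $\hat v\le pv$. For $N=2$ and every integer $K\ge2$, there is a sequence of markets with finitely many regimes, not satisfying {\rm(M)}, along which
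\[
v\to\frac1\gamma\log K,\qquad \hat v\to\frac p\gamma\log K .
\]
\end{theorem}

\begin{proof}
Take $f\equiv1$, which gives the myopic strategy. By the case $z'=z$ of Lemma~\ref{lem:linear} and $\kappa\ge0$, the function $\chi=\Psi$ satisfies \eqref{eq:super}. Lemma~\ref{lem:verify} gives $\ell^{\pi^f}\le\Phi^{1/p}$, and Jensen's inequality yields $\hat v\le pv$.

Now let $\zeta$ be uniform on $\{1,\dots,K\}$. In round $k=1,\dots,K$, first apply $\cD_{1,1/(K-k+1)}$. Then apply $\cK^*$ if $k<\zeta$, apply $\cK_1$ if $k=\zeta$, and apply the identity if $k>\zeta$. The default round of stock $1$ is uniform, and stock $2$ never defaults. A default history has nonzero weight exactly when stock $1$ defaults in round $\zeta$. Hence $\hat\varphi=K^{-p}$.

Let $\omega_n$ be the value of the recursion \eqref{eq:recursion} in state $\emptyset$ when $n$ rounds remain and $\cK_1$ has not yet appeared. Then $\omega_1=1$ and
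\[
\omega_n=\frac1n\Big(\frac1n\Big)^{1/p}+\Big(1-\frac1n\Big)\Big(1-\frac1n\Big)^{1/p}\omega_{n-1}.
\]
By induction $\omega_n=n^{-1/p}$, so $\varphi=1/K$. Lemma~\ref{lem:realize} gives markets with $\gamma\hat v\to p\log K$ and $\limsup\gamma v\le\log K$. Since $v\ge\hat v/p$, we get $\gamma v\to\log K$.
\end{proof}

The mechanism is visible in this program. A default of stock $1$ in a round $k<\zeta$ makes the investor rich, so insurance against it turns out to be wasted. She must nevertheless buy that insurance in every round, whereas the prophet buys it once. Under (M), Lemma~\ref{lem:mono} rules this out, because an early default never improves the continuation value.

\appendix
\section{Auxiliary Lemmas}\label{app}

\begin{lemma}\label{lem:S}
Let $q>1$. The function $S=S_u(x_0,x_1)$ in \eqref{eq:S} is positive and continuously differentiable on $[0,1)\times(0,\infty)^2$. As a function of $x=(x_0,x_1)$, it is nondecreasing and homogeneous of degree one. It satisfies $S_u(1,1)=1$ and $S_0(x)=x_0$. For $x,x'\in(0,\infty)^2$,
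\begin{align}
\nabla S(x)\cdot x'&\ge S(x'),\qquad\text{with equality for }x'=x,\label{eq:tangent}\\
\sum_{l=0,1}\partial_lS(x)\,x_l^{1-q}(x_l')^q&\ge S(x)^{1-q}S(x')^q,\label{eq:power}\\
\partial_0S(x)(x_1-x_0)&=(1-u)\partial_uS+\frac{h(u)}{q}\big(S^{1-q}x_1^q-S\big).\label{eq:identity}
\end{align}
\end{lemma}

\begin{proof}
Put $m:=(1-u)x_0+ux_1>ux_1$, so that $(1-u^q)S^q=m^q-(ux_1)^q$. Positivity, regularity, homogeneity and the stated values are immediate. Differentiation gives
\begin{align*}
(1-u^q)S^{q-1}\partial_0S&=(1-u)m^{q-1},\\
(1-u^q)S^{q-1}\partial_1S&=u\big(m^{q-1}-(ux_1)^{q-1}\big),\\
(1-u^q)S^{q-1}\partial_uS+u^{q-1}(x_1^q-S^q)&=m^{q-1}(x_1-x_0).
\end{align*}
The first two lines show monotonicity. The first and third give \eqref{eq:identity}.

For $c\ge0$, the condition $c\le S(x)$ says that the $\ell^q$ norm of $((1-u^q)^{1/q}c,\,ux_1)$ is at most $m$. This is a convex condition on $(c,x)$, so $S$ is concave. Concavity and homogeneity give \eqref{eq:tangent}. Finally, the weights $x_l\partial_lS(x)/S(x)$ are nonnegative and sum to one. By Jensen's inequality, the left side of \eqref{eq:power} is at least $S(x)^{1-q}(\nabla S(x)\cdot x')^q$. Now apply \eqref{eq:tangent}.
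\end{proof}

\begin{lemma}\label{lem:realize}
Let a program have the numbers $\varphi,\hat\varphi$ of \eqref{eq:program}, and let $\varepsilon>0$. There is a market with finitely many regimes, $r=0$ and diagonal volatility such that
\[
|e^{-\gamma\hat v}-\hat\varphi|\le\varepsilon,\qquad e^{-\gamma v}\ge\varphi-\varepsilon .
\]
If the program does not use $\cK^*$, the intensities can be chosen independent of the default state.
\end{lemma}

\begin{proof}
By prepending the identity, we may assume that $O_1$ is deterministic. Multiplying $\mu,\sigma\sigma^\top,\lambda$ and $Q$ by a common constant rescales time, so we may take $T=n+1$. For a regime $i$, let $\cT^i_t\psi$ be the solution of \eqref{eq:ode} at time $t$ before maturity, with constant path $i$ and terminal value $\psi$.

\emph{Step 1: approximation of the operators.} In $\cK_j$ and $\cK^*$, replace the factor $0$ by a small positive factor. In $\cD_{j,1}$, replace $1$ by a number slightly below $1$. This changes $\varphi$ and $\hat\varphi$ by arbitrarily little, and the modified operators preserve $(0,\infty)^{\cS}$.

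For $r=0$ and diagonal volatility, $H$ is a sum over the surviving stocks. A stock with parameters $(\mu,\sigma,\lambda)$ contributes
\[
\frac1p\inf_{\pi<1}\Big\{\frac{\gamma p}{2}\sigma^2\pi^2-\gamma(\mu+\lambda)\pi-\lambda+\lambda\eta^p(1-\pi)^{-\gamma}\Big\}.
\]
For a constant $c>0$, this contribution has the following limits as $\delta\downarrow0$.
\[
\begin{array}{c|cccc}
\text{type}&\text{I}&\text{II}&\text{III}&\text{IV}\\\hline
(\mu,\sigma,\lambda)&(0,\delta,\delta)&(0,\delta,c)&(-c\delta,\delta,\delta^2)&(-c\delta,\delta,2c\delta)\\
\text{limit}&0&c(\eta-1)&-\gamma c^2/(2p^2)&0
\end{array}
\]
For types I, II and IV, a lower bound comes from dropping the quadratic term. For type III, it comes from dropping the term containing $\eta$. Matching upper bounds come from $\pi=0$ for types I and IV, from $\pi=1-\eta$ for type II, and from $\pi=-c/(p\delta)$ for type III. The contributions are monotone in $\eta$ and their limits are continuous, so the convergence is locally uniform on $(0,\infty)$.

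To approximate $\cD_{j,1-e^{-c}}$, give stock $j$ type II. To approximate the modified $\cK_j$, give it type III. For the modified $\cK^*$, give stock $2$ type III when $1\in z$ and type IV when $1\notin z$; only its intensity then depends on $z$. All other stocks have type I. In each case \eqref{eq:ode} converges, locally uniformly, to a linear system whose time-one map is the desired operator. By Gronwall's inequality, $\cT^i_1$ converges to that operator locally uniformly on $(0,\infty)^{\cS}$.

We may therefore fix $\delta$ so small that replacing each $O_k$ by the corresponding $\cT_1^{i_k}$ changes the original $\varphi$ and $\hat\varphi$ by less than $\varepsilon/2$ in total.

\emph{Step 2: the regime chain.} Take as regimes the tuples $(O_1,\dots,O_k;l)$, with $1\le k\le n$ and $1\le l\le L$, carrying the coefficients of $i_k$. Each is left at rate $L$. If $l<L$, the chain increases $l$ by one. If $l=L$ and $k<n$, it draws $O_{k+1}$ from its conditional law and resets $l$ to $1$. After stage $n$ it enters an absorbing regime in which all stocks have type I. There $H(i,z,\one)=0$, so the flow fixes $\one$.

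Let $t_k$ be the time spent in stage $k$ before $T$. These times are independent of the program, and they converge to $1$ in probability as $L\to\infty$. By \eqref{eq:prophet},
\[
e^{-\gamma\hat v}=\Ex\big[(\cT^{i_1}_{t_1}\cdots\cT^{i_n}_{t_n}\one)(\emptyset)^p\big].
\]

For the investor, condition on all jump times of the chain, and define $\psi_k$ by \eqref{eq:recursion} with $\cT^{i_k}_{t_k}$ in place of $O_k$. Let $\pi\in\cU$, and write $T_k=t_1+\dots+t_k$. Given the jump times and $O_1,\dots,O_{k-1}$, the draw $O_k$ is independent of the history of $(Z,W,X^\pi)$ up to $T_{k-1}$. Applying Lemma~\ref{lem:prophet} on stage $k$ and averaging over this draw gives
\[
\Ex\big[X^\pi(T_k)^{-\gamma}\psi_k(Z(T_k))^p\big]\ge\Ex\big[X^\pi(T_{k-1})^{-\gamma}\psi_{k-1}(Z(T_{k-1}))^p\big].
\]
In the absorbing regime, $(X^\pi)^{-\gamma}$ is a submartingale by the same lemma. Hence $e^{-\gamma v}\ge\Ex[\psi_0(\emptyset)^p]$.

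The expressions under both expectations are bounded by $1$ and continuous in $(t_1,\dots,t_n)$. Taking $L$ large finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABZ} B. Acciaio, J. Backhoff-Veraguas and A. Zalashko (2020): Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization. \emph{Stochastic Process. Appl.} 130.

\bibitem{ABS} J. Amendinger, D. Becherer and M. Schweizer (2003): A monetary value for initial information in portfolio optimization. \emph{Finance Stoch.} 7.

\bibitem{AIS} J. Amendinger, P. Imkeller and M. Schweizer (1998): Additional logarithmic utility of an insider. \emph{Stochastic Process. Appl.} 75.

\bibitem{BPP} S. Barza, J. Pe\v{c}ari\'c and L.-E. Persson (1997): Reversed H\"older type inequalities for monotone functions of several variables. \emph{Math. Nachr.} 186.

\bibitem{BR} N. B\"auerle and U. Rieder (2004): Portfolio optimization with Markov-modulated stock prices and interest rates. \emph{IEEE Trans. Automat. Control} 49.

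\bibitem{BLY} L. Bo, H. Liao and X. Yu (2019): Risk sensitive portfolio optimization with default contagion and regime-switching. \emph{SIAM J. Control Optim.} 57.

\bibitem{BLY2} L. Bo, H. Liao and X. Yu (2022): Risk-sensitive credit portfolio optimization under partial information and contagion risk. \emph{Ann. Appl. Probab.} 32.

\bibitem{BSS} D. B. Brown, J. E. Smith and P. Sun (2010): Information relaxations and duality in stochastic dynamic programs. \emph{Oper. Res.} 58.

\bibitem{CY} T. Choulli and X. Yin (2026): Log-optimal portfolios for market models with regime switching. arXiv:2611.20163.

\bibitem{Cover} T. M. Cover (1991): Universal portfolios. \emph{Math. Finance} 1.

\bibitem{EFKT} R. El-Yaniv, A. Fiat, R. M. Karp and G. Turpin (2001): Optimal search and one-way trading online algorithms. \emph{Algorithmica} 30.

\bibitem{HK} T. P. Hill and R. P. Kertz (1992): A survey of prophet inequalities in optimal stopping theory. \emph{Contemp. Math.} 125.

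\bibitem{JY} R. A. Jarrow and F. Yu (2001): Counterparty risk and the pricing of defaultable securities. \emph{J. Finance} 56.

\bibitem{JZ} P. Jorion and G. Zhang (2007): Good and bad credit contagion: evidence from credit default swaps. \emph{J. Financial Econ.} 84.

\bibitem{Mal} L. Maligranda (1997): Weighted inequalities for monotone functions. \emph{Collect. Math.} 48.

\bibitem{PK} I. Pikovsky and I. Karatzas (1996): Anticipative portfolio optimization. \emph{Adv. Appl. Probab.} 28.

\bibitem{PZ} T. Pohlschmidt and S. Zhu (2026): Ex ante and scenario-conditional value of information in dynamic portfolio choice. arXiv:2610.14821.

\bibitem{SWY} F. Sun, W. Wang and K. Yan (2026): Optimal credit portfolio and consumption with regime switching and default contagion. arXiv:2607.10542.

\bibitem{Teh} M. Tehranchi (2004): Explicit solutions of some utility maximization problems in incomplete markets. \emph{Stochastic Process. Appl.} 114.

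\bibitem{Verdu} S. Verd\'u (1996): The exponential distribution in information theory. \emph{Probl. Inf. Transm.} 32.
\end{thebibliography}

\end{document}
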